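# DETERMINISTIC ALGORITHMS USING THE HESSIAN OF THE LAGRANGIAN HAVE EVALUATION COMPLEXITY EXPONENT 5/3 – INEQUALITY CONSTRAINED PROBLEMS WITHOUT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms of sequential systems of linear equations (SSLE), SQP algorithms and interior point algorithms learn about a problem from function values, gradients and the Hessian of the Lagrangian. We determine, up to a logarithmic factor, how many such evaluations a deterministic algorithm needs to find an $\varepsilon$-Kuhn-Tucker point whose multipliers are supported on the $\varepsilon$-active constraints. The problems are nonconvex, with $m$ inequality constraints and simple bounds. We assume bounded gradients, bounded and Lipschitz Hessians, a uniformly strictly feasible starting point with bounded optimality gap, and a uniform Mangasarian-Fromovitz condition.

Every deterministic algorithm needs $\Omega(\varepsilon^{-5/3})$ evaluations on some such problem of size polynomial in $1/\varepsilon$. Thus the order $\varepsilon^{-3/2}$ of unconstrained optimization is unattainable on this class. A new feasible algorithm needs $O(\varepsilon^{-5/3}\ln^{1/3}((m+1)/\varepsilon))$ evaluations. If the Hessians of all constraints are supplied separately, $O(\varepsilon^{-3/2})$ iterations suffice.

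*Key words:* Inequality constraints, Sequential systems of linear equations, Hessian of the Lagrangian, Degenerate problems, Evaluation complexity, Lower bounds.

## 1. Introduction

The problem studied in this paper is

$$(IP)\qquad \min f(x)\quad s.t.\quad g_j(x)\le 0\ \ (j=1,\cdots,m),\quad x\in\Omega=\{x\in E^n\mid x^l\le x\le x^u\},$$

where $f$ and $g_j$ are smooth, possibly nonconvex, and the bounds may be infinite. We call $x$ an **$\varepsilon$-K-T point** if it violates no constraint or bound by more than $\varepsilon$, and there are $\lambda\ge0$ and $\nu\in E^n$ such that

$$\Big\|\nabla f(x)+\sum_{j}\lambda_j\nabla g_j(x)+\nu\Big\|\le\varepsilon,\tag{1.1}$$

$$\lambda_j=0\ \text{ if } g_j(x)<-\varepsilon,\qquad \nu_i\le0\ \text{ if } x_i<x_i^u-\varepsilon,\qquad \nu_i\ge0\ \text{ if } x_i>x^l_i+\varepsilon.\tag{1.2}$$

Gao, Guo, He and Wu [1], improving the algorithm of Ref.[2], replaced the subproblem of SQP by four linear systems with the common coefficient matrix

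$$\begin{pmatrix}H&A\\ MA^T&G\end{pmatrix}.$$

Here $G$ holds the constraint values, $A$ their gradients and $M$ a multiplier estimate, and $H$ approximates the Hessian of the Lagrangian. Their analysis assumes that the active gradients are linearly independent. Later work has tried to remove this assumption (see, e.g., [3]). We ask how fast any algorithm built on these data can be without it, even if $H$ is exact.

An **evaluation** at an arbitrary pair $(x,\lambda)\in E^n\times E^m$ returns

$$f(x),\quad \nabla f(x),\quad \nabla^2f(x),\quad \text{all } g_j(x) \text{ and } \nabla g_j(x),\quad \sum_j\lambda_j\nabla^2g_j(x).\tag{1.3}$$

A **deterministic algorithm** knows $n$, $m$, $\Omega$, $\varepsilon$, the starting point and the constants of the problem class. It chooses each pair as an arbitrary function of the earlier answers, and it returns one of the evaluated points. Any number of linear systems or quadratic programs may be solved between evaluations. This covers SSLE, SQP, interior point and augmented Lagrangian algorithms, with any second order corrections.

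For unconstrained problems with Lipschitz Hessian, the optimal number of evaluations is of order $\varepsilon^{-3/2}$ [4,5]. The same order has been reached for convex feasible sets [6] and for equality constraints (see the review in Ref.[7]). Ref.[8] transfers unconstrained rates to inequality constraints by factorizing the Jacobian of a working set. For degenerate constraints two gaps remain:

1. The high order methods of Refs.[9,10] go beyond (1.3), by using higher derivatives or by keeping the nonlinear constraints in the subproblem. With the data (1.3), the best bound known to us is the order $\varepsilon^{-7/4}$ of Hinder and Ye [11], for a scaled stopping test.
2. The best lower bound known to us is the unconstrained one, so it has not been clear whether constraints cost anything at all.

We close both gaps under assumptions A1–A3 of section 2. These require bounded derivatives, Lipschitz Hessians, a strictly feasible start with bounded optimality gap and the Mangasarian-Fromovitz condition, all measured by one constant $K$. There are three results:

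1. For an absolute constant $K$ and all small $\varepsilon$, every deterministic algorithm needs $\Omega(\varepsilon^{-5/3})$ evaluations on some problem with $m=O(\varepsilon^{-5/3})$ and $n=O(\varepsilon^{-8/3})$ (Theorem 4.7).
2. For every fixed $K$, a feasible algorithm needs $O(\varepsilon^{-5/3}\ln^{1/3}((m+1)/\varepsilon))$ evaluations (Theorem 3.4).
3. If all the matrices $\nabla^2g_j(x)$ are supplied, $O(\varepsilon^{-3/2})$ iterations suffice (Theorem 3.5).

So the optimal exponent is $5/3$, and its excess over $3/2$ is caused by summing the Hessians into one matrix. These results count evaluations, not arithmetic operations.

The lower bound rests on the following observation. Suppose the constraint vector contains a term $c\,q(x)$, where $c\in E^m$ and $q$ is the square of a linear form. This term is invisible in (1.3) whenever $q(x)=0$ and $\lambda^Tc=0$. We arrange such terms in a chain, so that an evaluation uncovers only one link. Each link offers descent with slope of order $\varepsilon$, but a simple bound ends this descent after a distance of order $\varepsilon^{2/3}$. An evaluation is therefore worth about $\varepsilon^{5/3}$.

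Several tools come from earlier work. The resisting oracle is due to Nemirovski and Yudin [12], and chains for nonconvex problems appear in Ref.[5]. Kornowski and Shamir [13] hide directions in both the primal and the dual space for matrix games. A smooth test that all later coordinates are small is used in Ref.[14]. Our algorithm builds on the method of centres [15] and on exponential smoothing [16].

Section 2 states the algorithm, and section 3 bounds its number of iterations. The lower bound is proved in section 4. Section 5 discusses implementation and the scope of the results.

## 2. Algorithm B

Let $X$ be the feasible set of (IP). The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms induced by it. For a constant $K\ge1$ we assume the following.

**A1.** The functions $f$ and $g_j$ are twice differentiable on $E^n$. Their gradients and Hessians have norm at most $K$, and their Hessians are $K$-Lipschitz.

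**A2.** The starting point satisfies $x_0\in\Omega$, $g_j(x_0)\le-1/K$ for all $j$, and $f(x_0)-\inf_Xf\le K$.

**A3.** For each $x\in X$ there is $\xi$ with $\|\xi\|\le1$ such that $x+t\xi\in\Omega$ for small $t>0$, and $\nabla g_j(x)^T\xi\le-1/K$ whenever $g_j(x)\ge-1/K$.

**ALGORITHM B.**

*Parameters.* $0<\varepsilon\le1/K$, and

$$\varepsilon_1=\frac{\varepsilon}{100K^2},\qquad \Lambda=\ln\frac{m+1}{\varepsilon_1},\qquad \mu=\frac{\varepsilon_1}{\Lambda},\qquad \delta=K^{-2/3}\varepsilon_1^{4/3}\mu^{1/3}.$$

The merit function is

$$B(x)=f(x)-\mu\ln\Big(1-\sum_{j=1}^m e^{1+g_j(x)/\mu}\Big).$$

Its domain $X^\circ\subset X$ consists of the $x\in\Omega$ at which the argument of the logarithm is positive.

*Step 0. Initialization.* Set $k=0$.

*Step 1. Construction of a model.* Put $h_0=f-B(x_k)$ and $h_j=g_j+\mu$ for $j\ge1$. For $j=0,\cdots,m$, put

$$\pi_j=e^{h_j(x_k)/\mu},\qquad \omega_j=(1-\mu^2)\pi_j+\frac{\mu^2}{m+1},\qquad \ell_j(d)=h_j(x_k)+\nabla h_j(x_k)^Td.$$

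Evaluate $H_k=\sum_{j=0}^m\omega_j\nabla^2h_j(x_k)$, and define

$$S(d)=\frac\mu2\ln\sum_{j=0}^m\frac{e^{2\ell_j(d)/\mu}}{\omega_j},\qquad T_k(d)=S(d)+\frac12d^TH_kd+\frac{K^2}{\mu}\|d\|^4.$$

*Step 2. Computation of a step.* Find $d_k$ with $x_k+d_k\in\Omega$, and $\nu$ in the normal cone of $\Omega$ at $x_k+d_k$, such that

$$T_k(d_k)\le T_k(0),\qquad \|\nabla T_k(d_k)+\nu\|\le\varepsilon_1.\tag{2.1}$$

*Step 3. Test and update.* Let $\Phi_k(x)=\mu\ln\sum_{j=0}^me^{h_j(x)/\mu}$. If $\Phi_k(x_k+d_k)>-\delta/2$, stop and return $x_k+d_k$. Otherwise set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step 1.

A minimizer of the coercive function $T_k$ over $\Omega-x_k$ satisfies (2.1), so Step 2 is always solvable. It requires no evaluations. Each iteration thus uses two evaluations, one for $H_k$ and one at $x_k+d_k$.

## 3. Global Convergence

In this section we show that a step decreases $\Phi_k$ unless both the step and the change of the multipliers are small. We then show that in the latter case an $\varepsilon$-K-T point has been found.

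By the definition of $B$, the vectors $\pi$ and $\omega$ are probability vectors. The parameters satisfy $\mu\le\varepsilon_1\le1/(100K^3)$ and $4\mu^3\le\delta\le\varepsilon_1$.

Fix $k$ with $x_k\in X^\circ$. Write $d=d_k$, $\hat x=x_k+d$, $\ell=\ell(d)$ and

$$p_j=\omega_j^{-1}e^{2(\ell_j-S(d))/\mu}.$$

Then $p$ is a probability vector and $\nabla S(d)=\sum_jp_j\nabla h_j(x_k)$.

Let $\mathrm{KL}(q,p)=\sum_jq_j\ln(q_j/p_j)$. Pinsker's inequality states that $\mathrm{KL}(q,p)\ge\frac12\|q-p\|_1^2$ for probability vectors. Substituting the definition of $p$ gives, for every probability vector $q$,

$$q^T\ell-\mu\sum_jq_j\ln q_j=S(d)-\frac\mu2\mathrm{KL}(q,p)-\frac\mu2\mathrm{KL}(q,\omega).\tag{3.1}$$

**Lemma 3.1.** *The point $\hat x$ is feasible, and*

$$\Phi_k(\hat x)\le2\mu^3-\frac{K^2}{4\mu}\|d\|^4-\frac{\mu}{16}\|p-\omega\|_1^2.\tag{3.2}$$

*Proof.* Let $q_j=e^{(h_j(\hat x)-\Phi_k(\hat x))/\mu}$, so that $\Phi_k(\hat x)=q^Th(\hat x)-\mu\sum q_j\ln q_j$. Put $a=\|q-\omega\|_1$ and $b=\|q-p\|_1$. Taylor's formula, (3.1) and Pinsker's inequality give

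$$\Phi_k(\hat x)\le S(d)+\frac12d^TH_kd+\frac K2a\|d\|^2+\frac K6\|d\|^3-\frac\mu4(a^2+b^2).$$

We also have

$$\frac K2a\|d\|^2\le\frac\mu8a^2+\frac{K^2}{2\mu}\|d\|^4,\qquad \frac K6\|d\|^3\le\frac{K^2}{4\mu}\|d\|^4+\mu^3.$$

The second inequality follows by distinguishing $\|d\|\ge\mu/K$ from $\|d\|<\mu/K$. Hence

$$\Phi_k(\hat x)\le T_k(d)+\mu^3-\frac{K^2}{4\mu}\|d\|^4-\frac\mu8(a^2+b^2).$$

Now $a^2+b^2\ge\frac12\|p-\omega\|_1^2$, and

$$T_k(d)\le T_k(0)=\frac\mu2\ln\sum_j\frac{\pi_j^2}{\omega_j}\le-\frac\mu2\ln(1-\mu^2)\le\mu^3.$$

This proves (3.2). Finally, $g_j(\hat x)+\mu\le\Phi_k(\hat x)\le2\mu^3<\mu$. ∎

**Lemma 3.2.** *We have $x_0\in X^\circ$ and $B(x_0)\le f(x_0)+1$. If the algorithm does not stop at iteration $k$, then $x_{k+1}\in X^\circ$ and $B(x_{k+1})\le B(x_k)-\delta/2$.*

*Proof.* Since $1/(K\mu)\ge\varepsilon/\mu\ge100\Lambda$ and $m\le e^\Lambda$, A2 gives $\sum_je^{1+g_j(x_0)/\mu}\le1/2$. This proves the first assertion.

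For the second, let $Y=\sum_{j\ge1}e^{h_j(\hat x)/\mu}$. The test in Step 3 gives

$$0<e^{(f(\hat x)-B(x_k))/\mu}\le e^{-\delta/(2\mu)}-Y\le e^{-\delta/(2\mu)}(1-Y).$$

Thus $Y<1$, and taking logarithms completes the proof. ∎

**Lemma 3.3.** *If the algorithm stops, then $\hat x$ is an $\varepsilon$-K-T point, with multipliers satisfying $\sum_j\lambda_j\le4K^2$.*

*Proof.* The stopping test and (3.2) give

$$K\|d\|^2\le2\sqrt{\mu\delta}\le2\varepsilon_1,\qquad \|p-\omega\|_1\le4\sqrt{\delta/\mu}.$$

Note that $K^{1/2}\delta^{3/4}\mu^{-1/4}=\varepsilon_1$. By (2.1) and Taylor's formula,

$$\Big\|\sum_jp_j\nabla h_j(\hat x)+\nu\Big\|\le\varepsilon_1+\frac{4K^2}\mu\|d\|^3+K\|p-\omega\|_1\|d\|+\frac K2\|d\|^2\le(2+12\sqrt2)\varepsilon_1<19\varepsilon_1.\tag{3.3}$$

Maximizing (3.1) over $q$ shows that

$$S(d)\ge\mu\ln\sum_je^{\ell_j/\mu}\ge\Phi_k(\hat x)-\frac K2\|d\|^2\ge-2\varepsilon_1.$$

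Let $J=\{j\ge1\mid g_j(\hat x)<-\varepsilon\}$. For $j\in J$ we have $\ell_j\le-\varepsilon+2\varepsilon_1$, so $p_j\le(m+1)\mu^{-2}e^{-\varepsilon/\mu}$. Since $m+1\le e^\Lambda$ and $1/\mu\le e^{2\Lambda}$,

$$\sum_{j\in J}p_j\le e^{-94\Lambda}\le\varepsilon_1/K.\tag{3.4}$$

Deleting the terms with $j\in J$ from (3.3) therefore leaves a vector of norm at most $20\varepsilon_1$. Multiply this vector by the direction $\xi$ of A3 at $\hat x$. Since $\nu^T\xi\le0$, we obtain

$$-20\varepsilon_1\le Kp_0-(1-p_0-\varepsilon_1)/K.$$

Hence $p_0\ge1/(4K^2)$. Division by $p_0$ gives (1.1) and (1.2). ∎

**Theorem 3.4.** *Under A1–A3 and for $0<\varepsilon\le1/K$, Algorithm B evaluates only feasible points. It returns an $\varepsilon$-K-T point after at most*

$$1+\frac{2(K+1)}\delta=O\big(K^5\varepsilon^{-5/3}\Lambda^{1/3}\big)$$

*iterations. It uses one initial evaluation and two evaluations per iteration.*

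*Proof.* We have $B\ge\inf_Xf$ on $X^\circ$. Apply A2 and Lemmas 3.1–3.3. ∎

**Theorem 3.5.** *Under the same assumptions, if all the Hessians $\nabla^2g_j(x_k)$ are supplied, a variant of Algorithm B returns an $\varepsilon$-K-T point after $O(K^{9/2}\varepsilon^{-3/2})$ iterations.*

*Proof.* Let $t_j(d)$ be the second order Taylor polynomial of $h_j$ at $x_k$. Use

$$T_k(d)=\mu\ln\sum_je^{t_j(d)/\mu}+\frac K3\|d\|^3,\qquad \delta=K^{-1/2}\varepsilon_1^{3/2},$$

and let $p$ be the probability vector proportional to $(e^{t_j(d_k)/\mu})_j$.

Since $T_k(0)=0$, we get $\Phi_k(\hat x)\le-K\|d\|^3/6$, so $\hat x$ is feasible. At termination $K\|d\|^3\le3\delta$. The left side of (3.3) is then at most $\varepsilon_1+\frac32K\|d\|^2\le5\varepsilon_1$. For $j\in J$ we have

$$p_j\le e^{(-\varepsilon+\mu+3\delta/2)/\mu}\le e^{-50\Lambda},$$

so again $\sum_{j\in J}p_j\le\varepsilon_1/K$. Lemma 3.2 and the end of the proof of Lemma 3.3 are unchanged. ∎

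## 4. Optimality of the Rate of Convergence

We now show that the exponent in Theorem 3.4 cannot be lowered. First we define a family of problems satisfying A1–A3. Then we locate their $\varepsilon$-K-T points. Finally we choose a member of the family against a given algorithm.

Let $\kappa\in(0,1)$ be a small absolute constant, and let $L$ be an integer that is large in terms of $\kappa$. Put

$$\rho=L^{-1/2},\qquad r=\rho^2,\qquad N=\lfloor\rho^{-3}\rfloor,\qquad D=8L^4,$$

and suppose that $0<\varepsilon\le\kappa\rho^3/200$. The letter $C$ denotes absolute constants. They do not depend on $\kappa$, on $L$ or on the member of the family.

The variables are $x=(v,y,\tau)$, where $v=(a,u)\in E^D\times E^D$, $y\in E^{N(L+1)}$ and $\tau\in E$. The starting point is $(0,0,1)$. The only bounds are

$$-r/8\le a_i\le r,\qquad u_i\ge-r/8\qquad(i=1,\cdots,D).$$

A **chain** consists of the following data:

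- orthonormal vectors $\theta_0,\cdots,\theta_{2L}\in E^D$, with $\|\theta_t-e_{i_t}\|\le\rho^3$ for some coordinate vectors $e_{i_t}$;
- an orthogonal decomposition $V_1\oplus\cdots\oplus V_{2L+1}$ of their orthogonal complement, with orthogonal projectors $\Pi_k$ (zero summands are allowed);
- mutually orthogonal vectors $c_1,\cdots,c_{2L+1}\in[-1,1]^{6L}$ with $\|c_k\|^2\ge3L$.

Given a chain, write $\alpha_t=\theta_t^Ta$, $\beta_t=\theta_t^Tu$ and $\alpha_{2L+1}=0$. Define

$$q_k(v)=(\beta_{k-1}-\alpha_k)^2+\|\Pi_ka\|^2+\|\Pi_ku\|^2,\qquad Q(v)=\sum_{k=1}^{2L+1}c_kq_k(v),\qquad P(v)=\sum_{t=L+1}^{2L}\alpha_t.$$

Orthogonality of the $c_k$ gives $\|Q\|_\infty^2\ge\|Q\|^2/(6L)\ge\frac12\sum q_k^2$. With the Cauchy-Schwarz inequality, this yields

$$\frac{\rho}{\sqrt6}\sum_kq_k(v)\le\|Q(v)\|_\infty\le\sum_kq_k(v)\le2\|v\|^2.\tag{4.1}$$

Next we need some functions of one variable. Fix a nondecreasing $C^\infty$ function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put $\gamma=\sin^2\vartheta$, so that $0\le\gamma'\le C\sqrt\gamma$. Define $\zeta$, $\varphi$ and $\psi$ by $\varphi(0)=\psi(0)=0$ and

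$$\zeta(t)=1-\gamma(t-7),\qquad \varphi'(t)=\gamma(t-7),\qquad \psi'(t)=\gamma(-t-1)+\gamma(t-1)-\gamma(t-5).$$

Thus $0\le\psi'\le1$ and $\psi\le5$. Moreover $\psi=0$ on $[-1,1]$, and $\psi'=1$ on $(-\infty,-2]\cup[2,5]$.

A member of the family is specified by $N$ chains, numbered $b=0,\cdots,N-1$, and by orthonormal vectors $z_1,\cdots,z_N\in E^{N(L+1)}$. Put $s_0=5$ and $s_b=z_b^Ty$ for $b\ge1$. Let

$$\Gamma_b=\gamma(s_b-3),\qquad \Theta_b=\prod_{b'=b+1}^N\big(1-\gamma(s_{b'}-2)\big).$$

The factor $\Gamma_b$ switches chain $b$ on. The factor $\Theta_b$ switches it off when a later coordinate becomes large. With $\beta_0$ and $P$ taken from chain $b$, set

$$\chi_b=\rho\,\zeta(\|v\|/\rho)\,(r\beta_0+a^Tu)+\frac{\rho^3}8\sin^2P(v)\,\arctan s_{b+1},\qquad W=\sum_{b=0}^{N-1}\Gamma_b\Theta_b\chi_b.$$

The objective function is

$$f=\tau+\rho^3\varphi(\|v\|/\rho)+C_0\varphi(2\|v\|)-\rho^3\sum_{b=1}^N\psi(s_b)-\kappa W,\tag{4.2}$$

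where the absolute constant $C_0$ is fixed in Lemma 4.3. Let $Q_b$ be the map $Q$ of chain $b$. The constraints are $g_*=-\tau\le0$ and

$$g^\pm_{b,i}=\pm\Gamma_b\,\zeta(\|v\|)\,Q_{b,i}(v)-130(1-\Theta_b)-\tau\le0\qquad(0\le b<N,\ 1\le i\le6L).\tag{4.3}$$

By (4.1), the first term in (4.3) has absolute value at most $128$.

**Lemma 4.1.** *Let $F_0,\cdots,F_{N-1}$ be smooth functions of $s=(s_1,\cdots,s_N)$ and of further variables, whose derivatives of orders $0$ to $3$ have norm at most $1$. Then the derivatives of orders $0$ to $3$ of $\sum_b\gamma(s_b-2)\Theta_bF_b$, and those of each $\Theta_b$, have norm at most $C$.*

*Proof.* Consider the unit vector $\Psi(t)=\bigotimes_{b=1}^N(\cos t_b,\sin t_b)$, whose components are indexed by the subsets $I$ of $\{1,\cdots,N\}$. Take $t_b=\vartheta(s_b-2)$. Then $\Psi_I^2$ is the probability that $I$ is the set of successes in independent trials with success probabilities $\gamma(s_b-2)$.

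The probability that $\max(I\cup\{0\})=b$ is $\gamma(s_b-2)\Theta_b$. Hence the sum in the lemma equals $\Psi^TY\Psi$, where $Y$ is diagonal with entries $F_{\max(I\cup\{0\})}$ and $F_N=0$. The function $\Theta_b$ has the same form, with constant entries $0$ or $1$. In both cases $Y$ and its first three derivatives are bounded by $1$ in operator norm.

Let $\eta$ be a vector of independent uniform random signs. For any direction $d$,

$$\Psi(t+\sigma d)^T\Psi(t+\sigma'd)=\prod_b\cos((\sigma-\sigma')d_b)=\mathbb E\cos((\sigma-\sigma')\eta^Td).$$

Differentiate $k\le3$ times in each of $\sigma$ and $\sigma'$ at zero. This shows that the $k$-th derivative of $\Psi$ along $d$ has squared norm $\mathbb E(\eta^Td)^{2k}\le15\|d\|^{2k}$. Polarization then bounds the multilinear derivatives.

The map $s\mapsto t$ acts coordinatewise, so its first three derivatives are bounded by $C$. The product and chain rules finish the proof. ∎

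**Lemma 4.2.** *Every member of the family satisfies A1–A3 with an absolute constant $K=K_0$. Moreover,*

$$\|\nabla_v\chi_b\|\le C\rho^2,\qquad\|\nabla_vW\|\le C\rho^2,\qquad|W|+|\partial W/\partial s_b|\le C\rho^3.\tag{4.4}$$

*Proof.* In the variable $v'=(a',u')=v/\rho$ we have

$$\rho^{-3}\chi_b=\zeta(\|v'\|)(\rho\,\theta_0^Tu'+a'^Tu')+\tfrac18\sin^2(\bar\theta^Ta')\arctan s_{b+1},$$

where $\bar\theta=\rho\sum_{t>L}\theta_t$ is a unit vector. This function has derivatives of orders $0$ to $3$ bounded by $C$. Since $\Gamma_b=\gamma(s_b-2)\Gamma_b$, Lemma 4.1 gives the same conclusion for $\rho^{-3}W$ as a function of $(v',s)$. This proves (4.4) and bounds the first three derivatives of $W$ in $x$.

The term $\rho^3\varphi(\|v\|/\rho)$ scales in the same way. The separable sum in (4.2) has gradient norm at most $\rho^3\sqrt N\le1$, and bounded second and third derivatives. Each $Q_{b,i}$ is a quadratic form with Hessian norm at most $4$, by (4.1). Together with Lemma 4.1 for $\Theta_b$, these facts give A1.

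At the starting point $f=1$ and all $g_j=-1$. On $X$ we have $\tau\ge0$, so $f\ge-5\rho^3N-C\ge-C$. This gives A2. For A3, take the unit vector in the variable $\tau$. ∎

In the next three lemmas, $x$ is an $\varepsilon$-K-T point with multipliers $\lambda,\nu$, and $\mathcal L=f+\sum\lambda_jg_j$. The vector $\nu$ has nonzero entries only in the coordinates of $v$. Since $\varepsilon<r/8$, condition (1.2) gives $\nu^Tv\ge0$. Hence (1.1) implies

$$v^T\nabla_v\mathcal L\le\varepsilon\|v\|,\qquad|\partial\mathcal L/\partial s_b|\le\varepsilon\quad(1\le b\le N),\qquad\sigma:=\sum_j\lambda_j\in[\tfrac12,2].\tag{4.5}$$

The constraint $g_*$ gives $\tau\ge-\varepsilon$.

**Lemma 4.3.** *We have $\|v\|<8\rho$ and $\tau+\varepsilon\le\rho^3$.*

*Proof.* Let $G_j$ be the first term of the constraint $g_j$ in (4.3), and put $G_*=0$. If $\lambda_j>0$, then $g_j\ge-\varepsilon$, and so $G_j\ge\tau-\varepsilon$.

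By homogeneity of $Q_b$, the difference $v^T\nabla_vG_j-2G_j$ vanishes for $\|v\|\le7$. It is bounded by $C$ everywhere. The term $C_0\varphi(2\|v\|)$ makes a nonnegative contribution to $v^T\nabla_v\mathcal L$, and this contribution is at least $14C_0$ for $\|v\|\ge7$. Fix $C_0$ so that it dominates the $\lambda$-weighted sum of those differences.

For small $\kappa$, (4.4) and (4.5) now give

$$2\sigma(\tau-\varepsilon)+\rho^2\|v\|\,\varphi'(\|v\|/\rho)\le(\varepsilon+C\kappa\rho^2)\|v\|\le\rho^2\|v\|/16.$$

The first term is at least $-8\varepsilon$. If $\|v\|\ge8\rho$, then $\varphi'(\|v\|/\rho)=1$, and we get $7.5\rho^3\le8\varepsilon$, which is false. Thus $\|v\|<8\rho$. The same inequality then gives $\tau-\varepsilon\le\rho^3/2$. ∎

**Lemma 4.4.** *Suppose $s_N\le2$, and let $b\in\{0,\cdots,N-1\}$ be the largest index with $s_b>2$. Then $s_b\ge4$.*

*Proof.* We have $\Theta_b=1$, and $\Gamma_{b'}=0$ near $x$ for every $b'>b$. Put $w_i=\lambda^+_{b,i}-\lambda^-_{b,i}$.

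Suppose that $2<s_b<4$, so that $b\ge1$. Every $\Theta_{b'}$ is nonincreasing in $s_b$. Also $\psi'(s_b)=1$ and $\zeta(\|v\|)=1$. Therefore

$$\partial\mathcal L/\partial s_b\le-\rho^3+C\kappa\rho^3+\gamma'(s_b-3)\,w^TQ_b(v).\tag{4.6}$$

The last term vanishes if $s_b\le3$.

If $s_b>3$, then $\Theta_{b'}=0$ for all $b'<b$. The constraints of those chains have values at most $128-130+\varepsilon<-\varepsilon$, so their multipliers vanish. Also $W=\Gamma_b\chi_b$. The first inequality of (4.5) and Lemma 4.3 now yield

$$\Gamma_b\,w^TQ_b(v)\le4\varepsilon\rho+C_1\kappa\rho^3\Gamma_b$$

for an absolute constant $C_1$.

Let $R=\max\{w^TQ_b(v)-C_1\kappa\rho^3,0\}$. Then $\Gamma_bR\le4\varepsilon\rho$, while (4.1) gives $R\le256\rho^2$. Multiplying these inequalities, we get

$$\sqrt{\Gamma_b}\,R\le32\sqrt{\varepsilon\rho^3}\le32\sqrt\kappa\,\rho^3.$$

Since $\gamma'\le C\sqrt\gamma$, the last term of (4.6) is at most $C\sqrt\kappa\rho^3$.

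In both cases $\partial\mathcal L/\partial s_b\le-\rho^3/2$ for small $\kappa$, which contradicts (4.5). ∎

**Lemma 4.5.** *Every $\varepsilon$-K-T point satisfies $s_N>2$.*

*Proof.* Suppose not, and take $b$ and $w$ as in Lemma 4.4. Then $\Gamma_b=\Theta_b=1$. As in that proof, the earlier chains have zero multipliers, and no other chain contributes to $W$. All chain data below refer to chain $b$.

(i) *The cutoffs are inactive.* The constraints are violated by at most $\varepsilon$, so $\|Q_b(v)\|_\infty\le\tau+\varepsilon\le\rho^3$. By (4.1), $\sum q_k\le3\rho^2$. Furthermore $|\alpha_t-a_{i_t}|\le8\rho^4$ and $|\beta_t-u_{i_t}|\le8\rho^4$. For large $L$ the bounds give

$$-r/4\le\alpha_t\le5r/4,\qquad\beta_t\ge-r/4\qquad(0\le t\le2L).\tag{4.7}$$

Since $Lr^2=\rho^2$, we have $\sum\alpha_t^2\le5\rho^2$. Using $\beta_{k-1}^2\le2\alpha_k^2+2(\beta_{k-1}-\alpha_k)^2$, we obtain

$$\|v\|^2\le3\sum_t\alpha_t^2+2\sum_kq_k\le21\rho^2<(7\rho)^2.$$

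Consequently, as a function of $v$ near the present point,

$$\mathcal L=\text{const}+w^TQ_b(v)-\kappa\rho(r\beta_0+a^Tu)-\frac{\kappa\rho^3}8\sin^2P(v)\arctan s_{b+1}.$$

In particular, $\|\nu\|\le\varepsilon+\|\nabla_v\mathcal L\|\le C\rho$.

(ii) *We have $\alpha_t\ge3r/4$ for $1\le t\le2L$.* Otherwise let $t$ be the first index for which this fails. Consider the direction $d=(\theta_t,\theta_{t-1})$ in the variables $(a,u)$. It increases $\alpha_t$ and $\beta_{t-1}$ at the same rate, so every $q_k$ is constant along $d$.

The derivative of $r\beta_0+a^Tu$ along $d$ is $\alpha_{t-1}+\beta_t$ for $t>1$, and $r+\alpha_0+\beta_1$ for $t=1$. By the choice of $t$ and (4.7), it is at least $r/2$. The derivative of $\frac18\sin^2P\arctan s_{b+1}$ along $d$ has absolute value at most $\pi/16<1/4$. Hence

$$d^T\nabla_v\mathcal L\le-\kappa\rho^3/4.$$

We have $a_{i_t}<3r/4+8\rho^4<r-\varepsilon$, and $u$ has no upper bounds. Thus (1.2) gives $\nu^T(e_{i_t},e_{i_{t-1}})\le0$. It follows that $\nu^Td\le\sqrt2\rho^3\|\nu\|\le C\rho^4$. For large $L$,

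$$d^T(\nabla_v\mathcal L+\nu)\le-\kappa\rho^3/8<-\varepsilon\|d\|,$$

which contradicts (1.1).

(iii) *The next coordinate gives descent.* By (ii) and (4.7), $3/4\le P(v)\le5/4$, so $\sin^2P(v)\ge0.4$. Since $s_{b+1}\le2$, all the factors $\Gamma_{b'}$ and $\Theta_{b'}$ have zero derivative in $s_{b+1}$. Therefore

$$\frac{\partial\mathcal L}{\partial s_{b+1}}=-\rho^3\psi'(s_{b+1})-\frac{\kappa\rho^3\sin^2P(v)}{8(1+s_{b+1}^2)}.$$

This is at most $-\rho^3$ if $s_{b+1}\le-2$, and at most $-\kappa\rho^3/100$ if $|s_{b+1}|\le2$. Both cases contradict (4.5). ∎

**Lemma 4.6.** *For every deterministic algorithm there is a member of the family on which its first $NL$ evaluation points all satisfy $s_N=0$.*

*Proof.* We use two elementary facts.

(a) If $Z\subset E^D$ is a subspace of dimension at most $4L$, there is a unit vector $\theta\perp Z$ within distance $\rho^3$ of a coordinate vector. Indeed, the projector $\Pi$ onto $Z$ satisfies $\|\Pi e_i\|^2\le4L/D=\rho^6/2$ for some $i$. Normalizing $e_i-\Pi e_i$ gives $\theta$ with $\|\theta-e_i\|^2\le2\|\Pi e_i\|^2$.

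(b) Given at most $3L$ vectors in $E^{6L}$, there is $c\in[-1,1]^{6L}$ orthogonal to them with $\|c\|^2\ge3L$. Indeed, a vertex of this section of the cube has at least $3L$ coordinates equal to $\pm1$.

Divide the evaluations into stages $b=0,\cdots,N-1$, each of length $L$. At the beginning of stage $b$, the earlier chains and the vectors $z_1,\cdots,z_b$ have been fixed. Chain $b$ is built during the stage, starting from $\theta_0=e_1$ and $Z_0=\operatorname{span}\{\theta_0\}$.

Let the $k$-th evaluation of the stage have $v$-component $v^k=(a^k,u^k)$. Let $w^k$ be the vector of differences $\lambda^+_{b,i}-\lambda^-_{b,i}$ of its multipliers. Before answering, choose:

- $V_k$ as the orthogonal complement of $Z_{k-1}$ in $Z_{k-1}+\operatorname{span}\{a^k,u^k\}$;
- $\theta_k\perp Z_{k-1}+V_k$ by (a), and then $Z_k=Z_{k-1}+V_k+\operatorname{span}\{\theta_k\}$;
- $c_k$ orthogonal to $c_1,\cdots,c_{k-1}$ and $w^1,\cdots,w^{k-1}$, by (b).

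After the stage, complete the chain by the same rules with $v^k=0$ and $w^k=0$ for $L<k\le2L$. Take $V_{2L+1}=Z_{2L}^\perp$, and choose $c_{2L+1}$ by the last rule. The dimension limits in (a) and (b) are always respected. Finally choose a unit vector $z_{b+1}$ orthogonal to $z_1,\cdots,z_b$ and to the $y$-components of all points evaluated so far.

We must check that the $k$-th answer of stage $b$ does not depend on any later choice. At its evaluation point, $s_{b'}=0$ for all $b'>b$. So $\Gamma_{b'}$, $\gamma(s_{b'}-2)$ and $\psi(s_{b'})$ vanish in a neighbourhood of that point. Later choices can then enter (4.2) and (4.3) in only two places.

The first is the term $\sin^2P(v)\arctan s_{b+1}$ in $\chi_b$. We have $P(v^k)=0$ and $s_{b+1}=0$, so this term vanishes together with its gradient and Hessian.

The second consists of the terms $c_lq_l$ of $Q_b$ with $l>k$. The vectors $\theta_{l-1},\theta_l$ and the subspace $V_l$ are orthogonal to $a^k$ and $u^k$. Hence $q_l$ and $\nabla q_l$ vanish at $v^k$, and these terms affect no constraint value or gradient. Their contribution to the last matrix in (1.3) is

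$$\Gamma_b\,\zeta(\|v^k\|)\sum_{l>k}(c_l^Tw^k)\,\nabla^2q_l=0.$$

Thus each answer is well defined when it is given, and it agrees with the final problem. The vector $z_N$ is orthogonal to the $y$-components of all $NL$ points. ∎

**Theorem 4.7.** *There are absolute constants $K_0,c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider any deterministic algorithm using the evaluations (1.3). Then there is a problem (IP) satisfying A1–A3 with $K=K_0$, with $m=O(\varepsilon^{-5/3})$ and $n=O(\varepsilon^{-8/3})$, on which none of the first $c\,\varepsilon^{-5/3}$ evaluation points is an $\varepsilon$-K-T point.*

*Proof.* Take $L=\lfloor(\kappa/(200\varepsilon))^{2/3}\rfloor$. Then $\varepsilon\le\kappa\rho^3/200$ and $NL\ge L^{5/2}/2\ge c\,\varepsilon^{-5/3}$. The dimensions are $m=12LN+1$ and $n=16L^4+N(L+1)+1$. Apply Lemmas 4.2, 4.5 and 4.6. ∎

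On problems of these dimensions, Theorems 3.4 and 4.7 differ only by a factor $O(\ln^{1/3}(1/\varepsilon))$.

## 5. Implementation Issues

Step 2 of Algorithm B needs neither global minimization nor a quadratic program. The level set $\{T_k\le T_k(0)\}$ lies in the unit ball. On the ball of radius $2$, the gradient of $T_k$ is Lipschitz with constant $51K^2/\mu$.

Start at $d=0$, put $t=\mu/(51K^2)$, and repeatedly replace $d$ by the projection $d^+$ of $d-t\nabla T_k(d)$ onto the box $\Omega-x_k$. Each step decreases $T_k$ by at least $\|d^+-d\|^2/(2t)$. The normal vector $\nu=(d-d^+)/t-\nabla T_k(d)$ satisfies

$$\|\nabla T_k(d^+)+\nu\|\le2\|d^+-d\|/t.$$

So (2.1) is reached after a number of steps polynomial in $K/\mu$, using products with $H_k$ and the stored gradients. We do not claim that a fixed number of linear systems per iteration, as in Ref.[1], attains the same bound.

The second issue is the stopping test. Theorem 4.7 also applies when complementarity is measured by $\sum_j|\min\{\lambda_j,-g_j(x)\}|\le\varepsilon$, with $\lambda\ge0$ and the bounds counted among the constraints. In that case the multipliers of the constraints with $g_j(x)<-\varepsilon$ sum to at most $\varepsilon$, and deleting them gives a $(K+1)\varepsilon$-K-T point.

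The output of Algorithm B also passes the weaker product test $\sum_j\lambda_j|g_j(x)|=O(\varepsilon)$. Our lower bound does not cover that test, because part (ii) of Lemma 4.5 uses (1.2) for the bounds. It also does not cover randomized algorithms. The optimal exponent in these two settings is left open.

Finally, $m$ must grow in Theorem 4.7. All the constraint Hessians at a point can be obtained from $m$ evaluations, so Theorem 3.5 gives $O(m\varepsilon^{-3/2})$ evaluations for fixed $K$. Theorem 4.7 shows that a polynomial dependence on the dimensions is unavoidable in any deterministic bound of order $\varepsilon^{-3/2}$ for this class.
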